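# ONE-ROLLOUT SMOOTHING OF CHAOTIC SYSTEMS WITH DEGENERATE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brownian Smoothing samples a posterior trajectory by shifting the means of a simulator's Gaussian inputs. Its cost is the number of Euler steps needed for mean shifts to reproduce the posterior. With unstable dynamics and noise of low rank, this number could be exponential in the horizon. We show that the smoothness of the drift decides the matter. For additive noise of any rank and a drift with Lipschitz constant $L$ and $s$ bounded derivatives, the optimal KL error at step size $\Delta$ is at most $\exp(C\log^2S+6LT/s)\,\Delta$. Here $S$ bounds the dimension, the horizon $T$ and the coefficients. An exponent of order $T/s$ is unavoidable, already in two dimensions. For analytic drifts the exponential factor disappears, and quasi-polynomially many steps suffice. In total variation, this extends to Lorenz–96 and Galerkin Navier–Stokes models with any set of forced modes. No ellipticity, bracket or mixing condition is used. The proof rests on a new Norris lemma whose constants are quasi-polynomial in the dimension.

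## 1 INTRODUCTION

Smoothing infers the history of a stochastic system from partial, noisy measurements. Geophysical models make this task especially demanding. Their states are large, small perturbations grow exponentially, and the random forcing may act on only a few modes. Particle methods can need exponentially large populations on such problems (Snyder et al., 2008).

Brownian Smoothing (Anonymous, 2027) replaces the population by one run of the simulator, with a learned shift added to each Gaussian input. It performs well on a flow with 4,096 state variables and 32 noise modes. Its authors isolate the KL error that no choice of shifts can remove. They bound it by $r\kappa^2T\Delta/2$, where $r$ is the noise dimension and $\kappa$ is an assumed uniform bound on the curvature of the log future likelihood. They leave open how $\kappa$ depends on dimension, horizon and mixing. The number of steps that the method needs is therefore undetermined.

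There is reason to expect an exponential answer. Unstable dynamics can amplify a perturbation by $e^{LT}$, so later observations may reveal the present state to precision $e^{-LT}$. Noise of full rank blurs these fine details immediately. Noise of low rank reaches most directions only through long chains of Lie brackets, and it may never reach the others.

We prove that the exponential cost is real for finitely smooth drifts and absent for analytic ones. With $s$ bounded derivatives, the worst-case number of steps is $\exp(\Theta(T/s))$ as $T\to\infty$. With an analytic drift, it is quasi-polynomial in dimension and horizon together, for every constant noise matrix.

The main step is a regularity estimate for degenerate diffusions. We bound the Fisher information of all future observations along each iterated bracket of the noise, without assuming that the brackets span anything. Chaos enters only through the precision at which the estimate is needed. For analytic drifts, precision $\delta$ costs a factor quasi-polynomial in the dimension and $\log(1/\delta)$. Appendix A compares these results with earlier work, and Appendix B contains the proofs.

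## 2 PROBLEM STATEMENT

Let $\sigma\in\mathbb R^{d\times r}$ be a constant matrix of any rank, with columns $\sigma_i$. On the uniform grid with step $\Delta=T/K\le1$, the simulator is

$$X_{k+1}=F(X_k)+\sigma\sqrt\Delta\,\varepsilon_k,\qquad F=\mathrm{id}+\Delta b,\qquad \varepsilon_k\sim\mathcal N(0,I_r). \tag{1}$$

The inputs are independent, and the law of $X_0$ is arbitrary. The record $Y$ consists of conditionally independent observations $Y_m\sim g_m(\cdot\mid X_{k_m})$, where $0<k_1<\dots<k_M\le K$. Write $H_k(x;y)$ for the likelihood of the observations after step $k$, given $X_k=x$.

A *mean-shift sampler* draws $X_0$ from a law depending on $y$. It then runs (1) with $\varepsilon_k\sim\mathcal N(\sqrt\Delta\,v_k(X_k,y),I_r)$. Let $\pi_k$ be the true law of $\varepsilon_k$ given $X_k$ and $Y=y$, and let $\sqrt\Delta\,u_k$ be its mean. By Theorem 1 of Anonymous (2027), the least forward KL divergence from the posterior of the inputs to a mean-shift sampler is

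$$R(y)=\sum_{k=0}^{K-1}\mathbb E\Big[D_{\rm KL}\big(\pi_k\,\|\,\mathcal N(\sqrt\Delta\,u_k,I_r)\big)\,\Big|\,Y=y\Big]. \tag{2}$$

The population optimum of Brownian Smoothing attains this value. By Pinsker's inequality, its mean total variation error on trajectories is at most $\sqrt{\mathbb E R(Y)/2}$. We ask how large $K$ must be for this error to be small.

**Assumption 1.** There are an integer $s\ge1$ and a number $S\ge2$ such that:

1. The quantities $d,r,M,T,s$ and $|\sigma_i|$ are at most $S$.
2. The drift is $C^s$, with $\sup\|D^jb\|\le S^{j+1}$ for $0\le j\le s$.
3. Each $g_m(y\mid\cdot)$ is positive, $C^1$ and bounded, with bounded gradient. For every $x$, the score $\nabla_x\log g_m(Y_m\mid x)$ has mean zero and second moment at most $S$ under $g_m(\cdot\mid x)$.

The last condition covers partial linear observations with Gaussian noise. We put $L=\sup\|Db\|$ and

$$\Lambda=\exp\big(C\log^2S+LT/s\big).$$

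Throughout, $C$ denotes a sufficiently large absolute constant.

## 3 THEORETICAL ANALYSIS

We first bound the error on a finite grid. We then state the regularity estimate behind the bound, and finally show that the dependence on smoothness is sharp.

### 3.1 Finite grid error

**Theorem 1 (Error for noise of any rank).** *Under Assumption 1, if $\Delta\le\Lambda^{-2}$, then*

$$\mathbb E R(Y)\le\Lambda^6\,\Delta .$$

The first-order rate cannot be improved, even in a scalar Gaussian model (Anonymous, 2027, Appendix C.4). The instability $LT$ is divided by the number of derivatives. For an analytic drift, we can choose that number larger than $LT$.

**Corollary 1 (Analytic drifts).** *Replace the conditions involving $s$ in Assumption 1 by $\sup\|D^jb\|\le S^{j+1}(j!)^2$ for all $j\ge0$. For $0<\eta<1$, every $K\ge\eta^{-1}\exp(C\log^2S)$ gives $\mathbb E R(Y)\le\eta$.*

The squared factorial allows smooth cutoffs, so the result extends to unbounded drifts.

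**Corollary 2 (Polynomial drifts).** *Suppose instead that $b$ is a polynomial of degree at most three with coefficients bounded by $S$, that $\langle x,b(x)\rangle\le S$ for all $x$, and that $\mathbb E|X_0|^2\le S$. For $0<\eta<1$ and every $K\ge\exp(C\log^2(S/\eta))$, some mean-shift sampler has mean total variation error at most $\eta$ on complete trajectories.*

Double Well, Lorenz–96 and Galerkin truncations of damped Kolmogorov flow satisfy these drift conditions. With their physical parameters fixed, $S$ is polynomial in $d$, $M$ and $T$. The noise may act on any set of coordinates or modes, with arbitrarily small amplitude.

### 3.2 Sensitivity along brackets

For a vector field $V$, define

$$\partial_iV=(DV)\sigma_i,\qquad BV=\Delta^{-1}\big[(DF)^{-1}\,V\circ F-V\big].$$

The first operation is the Lie bracket with $\sigma_i$. The second is the Euler version of the bracket with $b$. A *word* $w$ is a product of the letters $\partial_1,\dots,\partial_r,B$, in which the $\partial_i$ commute with one another. Its weight $|w|$ counts one for each $\partial_i$ and two for each $B$.

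**Theorem 2 (Fisher information along brackets).** *Under Assumption 1, suppose $\Delta\le\Lambda^{-2}$. For all $i,k,x$ and every word with $|w|\le s-2$,*

$$\mathbb E\Big[\big|(w\sigma_i)(x)\cdot\nabla\log H_k(x;Y)\big|^2\,\Big|\,X_k=x\Big]^{1/2}\le\Lambda^{|w|+2}.$$

Direct differentiation of the simulator gives a bound of order $e^{LT}$. To improve on it, we show that a displacement along a bracket can be undone, to precision $e^{-LT}$, by a moderate change in the next inputs. This follows by iterating a three-ball inequality over $O(\log S)$ scales. Gaussian integration by parts then gives the estimate. The resulting weights can have heavy tails, which we control by combining three successive time windows.

Theorem 1 needs only the directions $\sigma_i$ and $B\sigma_i$. Their scores give the optimal shift and its drift.

### 3.3 Sharpness

**Theorem 3 (Finite smoothness has an exponential cost).** *Fix $s\ge1$. For every sufficiently large $T$, there is a model with $d=2$, $r=M=1$, a linear observation with standard Gaussian noise, and $\sup\|D^jb\|\le2$ for $0\le j\le s$, having the following property. Whenever*

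$$e^{-T/(6s)}\le\Delta\le1,$$

*every mean-shift sampler has mean total variation error at least $1/3$. In particular, $\mathbb E R(Y)\ge2/9$.*

For this class of models, the worst-case number of steps thus grows exponentially in $T$, at a rate between $1/(6s)$ and $12/s$.

The restriction to additive noise also matters. With a state-dependent coefficient, the Euler scheme can record products of inputs that mean shifts do not capture.

**Proposition 1.** *There is a fixed four-dimensional system with quadratic drift, affine diffusion coefficient and one terminal Gaussian observation such that, for $K=\lceil Te^{2T}\rceil$,*

$$\liminf_{T\to\infty}\mathbb E R(Y)\ge\tfrac12\log\tfrac32 .$$

## 4 DISCUSSION AND LIMITATIONS

For analytic models with additive noise, high dimension, chaos and degenerate forcing do not create an exponential step cost for one-rollout smoothing. For finitely smooth models they can, and the worst-case rate is inversely proportional to the smoothness.

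The analytic bound is quasi-polynomial, and we have not proved a polynomial one. The loss comes from using logarithmically many scales with polynomial ratios. The absolute constants are large and do not certify the grids used in experiments. The results concern uniform grids and averages over records drawn from the model. They describe the best possible shifts, so the network size, data and optimization needed to learn those shifts remain separate questions.

## A RELATED WORK

**Discretized samplers.** The residual (2) and its log-Sobolev bound come from Anonymous (2027). Martingale and information identities control discretization error in diffusion models (Conforti et al., 2023; Benton et al., 2024; Reeves & Pfister, 2025; Aghapour & Bayraktar, 2026). Our final telescoping step follows that approach. Those works use linear reference dynamics with noise of full rank, where brackets produce no new directions.

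**Degenerate diffusions.** Classical gradient bounds assume that the brackets span the space or are finitely generated (Kusuoka & Stroock, 1987; Crisan & Ottobre, 2016). Quantitative versions depend on the constants in such a condition (Bedrossian & Liss, 2020). The lemma of Norris (1986) transfers smallness through one bracket at a time and loses a power at each transfer. The discrete theory of Rey (2024) likewise has exponents that grow exponentially with bracket depth. Lemma 5 treats all brackets together, loses no power, and tracks the dimension. The regularized control in Appendix B.5 is borrowed from Hairer & Mattingly (2006). The word expansion is a discrete Chen–Fliess series (Fliess, 1981).

**Gaussian polynomials.** We use the anti-concentration inequality of Carbery & Wright (2001). Lemma 1 and the cutoffs built from derivative growth follow Kane (2013) and Kelley & Meka (2021). An iteration over logarithmically many scales, also with quasi-polynomial loss, appears in O'Donnell et al. (2020).

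**Smooth dynamics.** A defect proportional to expansion rate divided by smoothness occurs in the theorem of Yomdin (1987) on volume growth. That analogy suggested the form of Theorem 1. We do not use his theorem.

## B PROOFS

### B.1 Auxiliary statements

After enlarging $S$, assume that it is an integer exceeding a large absolute constant. The hypothesis $\Delta\le\Lambda^{-2}$ then implies $\Delta\le S^{-5}$. We write $a\lesssim a'$ for $a\le S^Ca'$.

For a nonzero polynomial $P$ of degree at most $D\ge1$ in independent standard Gaussians, the Carbery–Wright inequality states that

$$\Pr\big(|P|\le\theta^D\|P\|_{L^2}\big)\le CD\theta\qquad(\theta>0). \tag{3}$$

Hypercontractivity gives $\|P\|_{L^4}\le3^{D/2}\|P\|_{L^2}$. By the Hermite expansion, a derivative of $P$ in a unit direction has $L^2$ norm at most $\sqrt D\|P\|_{L^2}$. We also use the inequality of Gross (1975): if $\gamma$ is Gaussian with identity covariance, then $D_{\rm KL}(\pi\|\gamma)\le\frac12\mathbb E_\pi|\nabla\log(d\pi/d\gamma)|^2$.

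**Lemma 1.** *If $f$ is a vector-valued polynomial of degree at most $D$ in one standard Gaussian variable, then $\Pr(|f'|>t|f|)\le CD^2/t$.*

*Proof.* For scalar $f$, the event forces the variable within distance $D/t$ of a complex root. For vector-valued $f$, take an independent standard Gaussian vector $\xi$. Wherever $|f'|>t|f|$, we have $|\langle\xi,f'\rangle|>(t/8)|\langle\xi,f\rangle|$ with probability at least $1/2$. Apply the scalar case and Fubini's theorem. □

For vector fields, set $\|V\|_p=\max_{0\le j\le p}S^{-3j}\sup\|D^jV\|$.

**Lemma 2.** *For $1\le p\le s$, both $\|\partial_iV\|_{p-1}$ and $\|BV\|_{p-1}$ are at most $S^5\|V\|_p$.*

*Proof.* The first bound is immediate. For the second, write

$$BV=(I+\Delta Db)^{-1}\Big[\int_0^1 DV(\mathrm{id}+\theta\Delta b)\,b\,d\theta-(Db)V\Big].$$

By the Leibniz rule, multiplication by $b$ and by $Db$ increases $\|\cdot\|_{p-1}$ by factors of at most $2S$ and $2S^2$. A Neumann series gives the factor $2$ for $(I+\Delta Db)^{-1}$.

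Composition with $\Phi=\mathrm{id}+\theta\Delta b$ also costs at most $2$. Indeed, Faà di Bruno's formula bounds the factor at order $j$ by a sum over partitions of $\{1,\dots,j\}$. A block of size $i$ has weight $z_i=S^{3-3i}\sup\|D^i\Phi\|$. For every $j\le s$,

$$\sum_{i=1}^j\binom{j-1}{i-1}z_i\le1+2\Delta S^2 .$$

Choosing the blocks in order of their least elements bounds the sum by $(1+2\Delta S^2)^j\le2$. Hence $\|BV\|_{p-1}\le2(4S^4+2S^2)\|V\|_p$. □

### B.2 Expansion in words

Until the end of Appendix B.5, fix $X_0=x$, the column $\sigma_1$, and $s\ge2$. Continue the chain beyond step $K$ when necessary. Define

$$W_k=\sqrt\Delta\sum_{i<k}\varepsilon_i,\qquad \Gamma_k=DF(X_0)^{-1}\cdots DF(X_{k-1})^{-1},\qquad G_I=\Delta\sum_{i\in I}\Gamma_i\sigma_1 .$$

Let $\rho_{j,k}$ be the larger of $\sqrt{(k-j)\Delta}$ and $\max_{j\le i\le i'\le k}|W_{i'}-W_i|_1$. With $t=(k-j)\Delta$, the Gaussian maximal inequality gives

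$$\Pr(\rho_{j,k}>u)\le2re^{-u^2/(8r^2t)}\quad(u\ge\sqrt t),\qquad \|\rho_{j,k}\|_{L^{2s}}\le S^2\sqrt t. \tag{4}$$

Let $\mathcal A$ be the algebra of formal linear combinations of words, with words of weight above $s$ set to zero. For elements of $\mathcal A$ and linear maps $c$ on $\mathcal A$, put

$$\Big\|\sum_w\alpha_ww\Big\|_\lambda=\sum_w|\alpha_w|\lambda^{-|w|},\qquad |c|_\lambda=\max_w\lambda^{|w|}|c(w)|.$$

The first norm is submultiplicative, and $|c(\alpha)|\le|c|_\lambda\|\alpha\|_\lambda$. Define the product, ordered from left to right,

$$\mathbf W_{j,k}=\prod_{i=j}^{k-1}(1+\Delta B)\exp(\sqrt\Delta\,\varepsilon_i\cdot\partial)\in\mathcal A .$$

Finally, define $a_k:\mathcal A\to\mathbb R^d$ by $a_k(wB)=\Gamma_k(w\sigma_1)(X_k)$. It is zero on words that do not end in $B$, including the empty word.

**Lemma 3.** *The coefficients of weight $i$ in $\mathbf W_{j,k}$ are polynomials of degree at most $i$ in the inputs. Their absolute values sum to at most $(2\rho_{j,k})^i$.*

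*If $k\Delta\le S^{-3}$ and $\rho=\rho_{j,k}\le1$, then for every word with $1\le|w|\le s$,*

$$|a_k(w)-a_j(\mathbf W_{j,k}w)|\le S^{6s}\rho^{\,s+1-|w|},\qquad |G_{[j,k)}-a_j(\mathbf W_{j,k})|\le S^{6s}\rho^{\,s+1}. \tag{5}$$

*Proof.* Expand the product by choosing $m$ steps at which $\Delta B$ is taken. The exponentials between these steps combine into $m+1$ exponentials of increments of $W$. Taking orders $l_0,\dots,l_m$ in them gives total coefficient mass at most $\rho_{j,k}^{2m+l_0+\dots+l_m}$. At most $2^i$ patterns $(m,l_0,\dots,l_m)$ have weight $i$. This proves the first part.

Let $\tau_zV=V(\cdot+\sigma z)$ and $\mathcal T_{j,k}=\prod_{i=j}^{k-1}(1+\Delta B)\tau_{\sqrt\Delta\varepsilon_i}$. By the definition of $B$,

$$\Gamma_kV(X_k)=\Gamma_j(\mathcal T_{j,k}V)(X_j).$$

Since $k\Delta\le S^{-3}$, both $\Gamma_j$ and $\mathcal T_{j,k}$ have norm at most $2$, the latter on bounded fields. Telescoping gives

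$$\mathcal T_{j,k}=\tau_{W_k-W_j}+\Delta\sum_{i=j}^{k-1}\mathcal T_{j,i}\,B\,\tau_{W_k-W_i}. \tag{6}$$

The same identity holds for $\mathbf W$, with exponentials in place of translations.

Write $[\mathbf W]_{<p}$ for the terms of weight below $p$. Let $e_p$ be the best constant in

$$\|(\mathcal T_{j,i}-[\mathbf W_{j,i}]_{<p})V\|_0\le e_p\rho^p\|V\|_p,\qquad j\le i\le k.$$

Then $e_0\le2$ and $e_1\le3S^5$. For $2\le p\le s$, Taylor expand the first translation in (6) with remainder of order $p$, and the others with remainder of order $p-2$. Lemma 2 yields

$$e_p\le S^{5p}+2S^{5(p-1)}+\sum_{0\le l<p-2}\frac{S^{5(l+1)}}{l!}\,e_{p-2-l}.$$

Thus $e_p\le2S^{6p}$ by induction.

For $w=w'B$, apply this with $V=w'\sigma_1$ and $p=s+1-|w|$. Lemma 2 gives $\|V\|_p\le S^{5|w|-9}$, and the first bound in (5) follows. For other nonempty words, both terms vanish.

The part of $\mathbf W_{j,k}$ ending in $B$ is $\Delta\sum_{i=j}^{k-1}\mathbf W_{j,i}B$. Also $G_{[j,k)}=\Delta\sum_{i=j}^{k-1}a_i(B)$. Summing the first bound with $w=B$ proves the second. □

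### B.3 A three-ball inequality

Set $Q=S^{14}$.

**Lemma 4.** *Let $n\ge1$ be an integer, let $\lambda=Q\sqrt{n\Delta}$, and let $c:\mathcal A\to\mathbb R$ be linear and deterministic. With probability at least $1/2$,*

$$|c|_\lambda^3\le|c|_{Q\lambda}^2\,\max_{0\le l\le s}|c(\mathbf W_{0,ln})|.$$

*Proof.* Normalize $|c|_\lambda=1$. Let this norm be attained at a word $w$ of weight $D$. Then $|c|_{Q\lambda}\ge Q^D$, so it suffices to show that the maximum is at least $Q^{-2D}$. If $D=0$, take $l=0$. Otherwise let $c'$ agree with $c$ up to weight $2D$ and vanish above it.

*Recovering letters from expectations.* Put $\varrho=\lambda/Q$ and $g=W_n/\varrho$, a standard Gaussian vector. Then

$$\mathbf W_{0,n}=1+\varrho\,g\cdot\partial+\varrho^2\big(B+\tfrac12(g\cdot\partial)^2\big)+\mathbf R .$$

By Lemma 3 and (4), $\|\mathbf R\|_\lambda$ has $L^2$ norm at most $S^7/Q^3$.

Let $\psi=1-(|g|^2-r)/2$. It satisfies $\mathbb E\psi=1$, $\mathbb E\psi g_i=\mathbb E\psi g_ig_j=0$ and $\|\psi\|_{L^2}\le S$. Consequently,

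$$\big\|Q\,\mathbb E[g_i\mathbf W_{0,n}]-\lambda\partial_i\big\|_\lambda\le S^{-6},\qquad \big\|Q^2(\mathbb E[\psi\mathbf W_{0,n}]-1)-\lambda^2B\big\|_\lambda\le S^{-6}.$$

Substitute these approximations for the letters of $\lambda^Dw$. The product changes by at most $(1+S^{-6})^s-1\le1/2$ in norm. Its image under $c'$ therefore has absolute value at least $1/2$.

Successive blocks of $n$ inputs are independent. The product is thus $Q^D$ times a signed sum of at most $2^D$ terms $\mathbb E[\Psi\,\mathbf W_{0,ln}]$, with $l\le D$ and $\|\Psi\|_{L^2}\le S^D$. By Cauchy–Schwarz, some deterministic $l\le D$ satisfies

$$\|c'(\mathbf W_{0,ln})\|_{L^2}\ge\tfrac12(2SQ)^{-D}.$$

*Anti-concentration.* This polynomial has degree at most $2D$. By (3) with $\theta=S^{-2}$, its absolute value is at least $S^{-20D}$ with probability at least $3/4$. By (4), we also have $\rho_{0,sn}\le S^3\varrho$ with probability at least $3/4$. On that event,

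$$|(c-c')(\mathbf W_{0,ln})|\le\sum_{i>2D}(2S^{-11})^i\le\tfrac12S^{-20D}.$$

On both events, $|c(\mathbf W_{0,ln})|\ge\frac12S^{-20D}\ge Q^{-2D}$. □

### B.4 A Norris lemma for all brackets

Let $J=\lceil10\log S\rceil$ and $\lambda_*=S^{-7}e^{-LT/s}$. For $0\le i\le3J$, define

$$n_i=Q^{2(3J-i)}\big\lfloor\lambda_*^2Q^{-6J-2}/\Delta\big\rfloor,\qquad \lambda_i=Q\sqrt{n_i\Delta},\qquad N_i=(S^6+1)sn_i .$$

The hypothesis on $\Delta$ makes the integer part positive. Hence $\lambda_*/2\le\lambda_0\le\lambda_*$ and $\lambda_{i-1}=Q\lambda_i$. Put $\delta=(S^6\lambda_0)^s$. Since $LT\le S^3$,

$$e^{-2S^3}\le\delta\le S^{-s}e^{-LT},\qquad \lambda_{3J}^{-1}\le\exp(C\log^2S+LT/s). \tag{7}$$

At scale $i\ge1$, use the index intervals

$$[tsn_i,\ tsn_i+ln_i),\qquad 1\le t\le S^6,\quad 1\le l\le s.$$

They lie in $[sn_i,N_i]$, and $N_{i+1}\le sn_i-1$. Finer scales therefore occur earlier in time.

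Let $\mathcal J_1,\mathcal J_2,\mathcal J_3$ collect the intervals with $i$ in $(2J,3J]$, $(J,2J]$ and $(0,J]$, respectively. These groups occupy successive time windows and contain at most $S^8$ intervals in total.

**Lemma 5.** *There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le\delta^{12}$ on which $\rho_{0,N_1}\le\lambda_1$ and*

$$|\langle\xi,(w\sigma_1)(x)\rangle|\le129\,\lambda_{3J}^{-|w|-2}\Big(\max_{I\in\mathcal J_j}|\langle\xi,G_I\rangle|+\delta|\xi|\Big)$$

*for all $\xi\in\mathbb R^d$, all $|w|\le s-2$ and $j=1,2,3$.*

*Proof.* Fix a $\delta$-net of the unit sphere with at most $(3/\delta)^d$ points. For $\xi$ in the net, write $c_k=\langle\xi,a_k\rangle$.

At scale $i$, apply Lemma 4 conditionally on the past at each time $k=tsn_i$, with $c=c_k$. These $S^6$ trials use disjoint blocks of inputs. The probability that all fail is at most $2^{-S^6}$.

Let $\mathcal E$ require a successful trial for each net point and scale, together with $\rho_{0,N_i}\le\lambda_i/8$ for each $i\ge1$. Since $N_i\Delta\le S^{-20}\lambda_i^2$, equations (4) and (7) give

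$$\Pr(\mathcal E^c)\le3J\big[(3/\delta)^d2^{-S^6}+e^{-S^{17}}\big]\le\delta^{12}.$$

Work on $\mathcal E$, and fix a net point and a group. Put $\mu_i=|c_0|_{\lambda_i}$ and $\nu=\max_{I\in\mathcal J_j}|\langle\xi,G_I\rangle|$. The $\mu_i$ are nonincreasing, and Lemma 2 gives $\mu_0\le|a_0|_{\lambda_0}\le1$. We claim that each scale in the group satisfies

$$\mu_i^3\le32(\nu+\delta)\,\mu_{i-1}^2. \tag{8}$$

This is immediate if $\mu_i<6\delta$. Otherwise let $k$ be the start of a successful trial. For $\lambda\in\{\lambda_i,\lambda_{i-1}\}$, Lemma 3 gives $\|\mathbf W_{0,k}-1\|_\lambda\le1/3$, and hence

$$|c_k-c_0|_\lambda\le\tfrac13|c_0|_\lambda+\delta .$$

Thus $|c_k|_{\lambda_i}\ge\mu_i/2$ and $|c_k|_{\lambda_{i-1}}\le2\mu_{i-1}$. By (5), the maximum in Lemma 4 is at most $\nu+\delta$. This proves (8).

The ratio $\mu_i/[32(\nu+\delta)]$ is always at most $1/\delta$. By (8), it is at most the $2/3$ power of the preceding ratio. After the $J$ scales of the group, it is at most $\exp(2S^3(2/3)^J)\le2$. Therefore $\mu_{3J}\le64(\nu+\delta)$.

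Since $|G_I|\le1$ and $|a_0|_{\lambda_0}\le1$, passing from the net to the sphere replaces $64$ by at most $129$. Evaluate at the word $wB$ to conclude. □

### B.5 Proof of Theorem 2

By shifting time and relabeling columns, take $k=0$ and $i=1$. Put $V=(w\sigma_1)(x)$ and $A=500\lambda_{3J}^{-|w|-2}$, so that $|V|\le A$. By (7), it suffices to show that $\|V\cdot\nabla\log H_0(x;Y)\|_{L^2}\lesssim A$.

**Integration by parts.** For an interval $I$, let $h_I$ be the input direction with entry $\sqrt\Delta$ in the first coordinate of $\varepsilon_{i-1}$ for each $i\in I$, and zero elsewhere. Then $|h_I|\le1$. Write $D_I$ for differentiation along $h_I$, and let $\zeta_I=\langle h_I,\varepsilon\rangle$. The chain rule gives

$$D_IX_l=\Gamma_l^{-1}\Delta\sum_{i\in I,\ i\le l}\Gamma_i\sigma_1 .$$

Let $\beta_I$ be smooth functions of the inputs such that $\beta_I$ and $D_I\beta_I$ grow at most polynomially. Put $e_l(\beta)=\Gamma_l^{-1}V-\sum_I\beta_ID_IX_l$. Differentiate $H_0(x;y)=\mathbb E\prod_mg_m(y_m\mid X_{k_m})$ along $V$, and integrate by parts along each $h_I$. Dividing by $H_0$ gives

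$$V\cdot\nabla\log H_0(x;Y)=\mathbb E[\Upsilon(\beta)\mid Y], \tag{9}$$

where

$$\Upsilon(\beta)=\sum_I(\beta_I\zeta_I-D_I\beta_I)+\sum_m\nabla\log g_m(Y_m\mid X_{k_m})\cdot e_{k_m}(\beta).$$

**Three controls.** For $I=[l,l')$, define $\hat G_I=a_0(\mathbf W_{0,l'})-a_0(\mathbf W_{0,l})$. This is a polynomial of degree at most $s$ in the inputs before step $l'$. Lemma 3 gives $|\hat G_I-G_I|\le2\delta$ on $\mathcal E$. Together with (4), it gives $\|\hat G_I\|_{L^2}\le1$. Hypercontractivity then yields $\|D_{I'}\hat G_I\|_{L^4}\le3^s\le1/\delta$.

For group $j$, let $\hat G$ have columns $(\hat G_I)_{I\in\mathcal J_j}$. Set

$$\mathcal M=\hat G\hat G^\top+\delta^2I_d,\qquad \beta^j=\hat G^\top\mathcal M^{-1}V,$$

and extend $\beta^j$ by zero to the other groups.

On $\mathcal E$, Lemma 5 gives $|\langle\xi,V\rangle|\le A\langle\xi,\mathcal M\xi\rangle^{1/2}$ for all $\xi$. Taking $\xi=\mathcal M^{-1}V$ shows that $|\beta^j|^2+\delta^2|\xi|^2\le A^2$. Since $V-\hat G\beta^j=\delta^2\xi$, we obtain

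$$|\beta^j|\le A,\qquad \Big|V-\sum_I\beta^j_IG_I\Big|\lesssim\delta A\qquad\text{on }\mathcal E. \tag{10}$$

It follows that $|e_l(\beta^j)|\lesssim A$ on $\mathcal E$ for every $l\le K$. For $l<N_1$, use the first bound and $\|\Gamma_l^{\pm1}\|\le2$. For $l\ge N_1$, use the second bound and $\|\Gamma_l^{-1}\|\le e^{LT}\le1/\delta$.

Everywhere, direct calculation gives the cruder bounds

$$|\beta^j|\le A/\delta,\qquad |e_l(\beta^j)|\lesssim A/\delta^2,\qquad |D_I\beta^j|\le2A\delta^{-2}\|D_I\hat G\|.$$

Define

$$\Theta=\sum_{j=1}^3\Big(\sum_I|\beta^j_I\zeta_I|+\sum_m|\nabla\log g_m|\,|e_{k_m}(\beta^j)|\Big)+\mathbf 1_{\mathcal E^c}\sum_I|D_I\beta^3_I| .$$

Each observation score has conditional second moment at most $S$ given the path. Hölder's inequality and $\Pr(\mathcal E^c)\le\delta^{12}$ therefore give $\|\Theta\|_{L^2}\lesssim A$. It remains to control the derivative terms on $\mathcal E$.

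**Cutoffs.** Fix $t\ge1$. For $j=1,2$, let $P=\det\mathcal M>0$ and $\Omega=P\cdot(1,\beta^j/A)$. By Cramer's rule, $\Omega$ is a vector-valued polynomial of degree at most $2ds$. With $\mathbf D=(D_I)_{I\in\mathcal J_j}$ and Euclidean tensor norms, put

$$\bar\Omega=\Big(\sum_{l\ge0}t^{-2l}|\mathbf D^l\Omega|^2\Big)^{1/2},\qquad \chi_j=\phi(P/\bar\Omega).$$

Here $\phi$ is a fixed smooth function with values in $[0,1]$, equal to zero below $1/4$ and to one above $1/2$.

Both $|\mathbf D\Omega|$ and $|\mathbf D\bar\Omega|$ are at most $t\bar\Omega$, so $|\mathbf D\chi_j|\le Ct$. On the support of $\chi_j$, we have $|\beta^j|\le4A$ and $|\mathbf D\beta^j|\le20tA$. Hence, everywhere,

$$\sum_{I\in\mathcal J_j}|D_I(\chi_j\beta^j_I)|\lesssim tA. \tag{11}$$

Let $\mathcal F_j$ be the event that $|\mathbf D^{l+1}\Omega|>(t/2)|\mathbf D^l\Omega|$ for some $l$. On $\mathcal E\setminus\mathcal F_j$, equation (10) gives $\bar\Omega^2\le\frac43|\Omega|^2\le\frac83P^2$. Thus $\chi_j=1$ there.

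On $\mathcal F_j$, some $I\in\mathcal J_j$ and $l\le2ds$ satisfy $|D_I\mathbf D^l\Omega|>t|\mathbf D^l\Omega|/(2S^4)$. Apply Lemma 1 on lines parallel to $h_I$ and take a union bound. The probability of $\mathcal F_j$ is $\lesssim1/t$, even conditionally on all inputs preceding the directions of group $j$. The event $\mathcal F_1$ is determined by the inputs preceding group 2. Therefore

$$\Pr(\mathcal F_1\cap\mathcal F_2)\lesssim t^{-2}. \tag{12}$$

**Combining the windows.** Use (9) with the convex combination

$$\beta=\chi_1\beta^1+(1-\chi_1)\chi_2\beta^2+(1-\chi_1)(1-\chi_2)\beta^3 .$$

A cutoff from an earlier group is constant along the directions of later groups. By (10) and (11),

$$|\Upsilon(\beta)|\le\Theta+S^CtA+\mathbf 1_{\mathcal F_1\cap\mathcal F_2}\sum_{I\in\mathcal J_3}|D_I\beta^3_I|\,\mathbf 1_{\{|\beta^3_I|\le A\}}. \tag{13}$$

On a line parallel to $h_I$, the function $f=\beta_I^3$ is rational of degree at most $2ds$, with no real poles. Unless it is constant, it takes each value at most $2ds$ times. Hence $\int|f'|\mathbf 1_{\{|f|\le A\}}\le4dsA$. The indicator of $\mathcal F_1\cap\mathcal F_2$ is constant on this line, and the Gaussian density is bounded by one. By (12), the last term of (13) has expectation $\lesssim A/t^2$.

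Now put $U=\big(|V\cdot\nabla\log H_0|-\mathbb E[\Theta\mid Y]\big)_+$. This variable does not depend on $t$. For some $A_1\lesssim A$, we have shown that $\mathbb E(U-tA_1)_+\le A_1/t^2$ for every $t\ge1$. Consequently,

$$\mathbb E(U-A_1)_+^2=2A_1\int_1^\infty\mathbb E(U-tA_1)_+\,dt\le2A_1^2 .$$

Together with the bound on $\Theta$, this proves the theorem. □

### B.6 Proofs of the finite grid results

*Proof of Theorem 1.* Let $O_k(x)$ be the observation likelihood at step $k$, equal to one if there is no observation. Evaluate the following quantities at $X_k$:

$$z_k=\sigma^\top\nabla\log H_k,\qquad z_k'=(B\sigma)^\top\nabla\log H_k,\qquad Z_k=z_k+\sigma^\top\nabla\log O_k .$$

The density of $\pi_k$ relative to the standard Gaussian is proportional to $(O_{k+1}H_{k+1})(F(X_k)+\sigma\sqrt\Delta\,e)$. Gaussian integration by parts gives $u_k=\mathbb E[Z_{k+1}\mid X_k,Y]$. The log-Sobolev inequality then gives

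$$\mathbb E R(Y)\le\frac\Delta2\sum_{k<K}\mathbb E|Z_{k+1}-u_k|^2=\frac\Delta2\sum_{k<K}\big(\mathbb E|Z_{k+1}|^2-\mathbb E|u_k|^2\big). \tag{14}$$

Differentiate the recursion $H_k(x)=\mathbb E\,(O_{k+1}H_{k+1})(F(x)+\sigma\sqrt\Delta\,\varepsilon)$. Since $(DF)^{-1}\sigma=\sigma+\Delta B\sigma$, this yields

$$u_k=z_k+\Delta z_k' .$$

Given $X_k$, the current observation score is centered and independent of the future observations. Thus $\mathbb E|Z_k|^2-\mathbb E|z_k|^2$ is at most $rS^3$ at observation times and zero otherwise. Shift the index in (14), use $z_K=0$, and discard $-\mathbb E|u_0|^2$. We obtain

$$\mathbb E R(Y)\le\frac\Delta2\Big(MrS^3+2T\max_k\|z_k\|_{L^2}\|z_k'\|_{L^2}\Big).$$

For $s\ge4$, Theorem 2 with the empty word and the word $B$ bounds the product by $\exp(C\log^2S+6LT/s)$. For $s\le3$, direct differentiation, which is (9) with $\beta=0$, bounds it by $S^Ce^{2LT}\le S^Ce^{6LT/s}$. These bounds also show that the second moments above are finite. Enlarging the constant in $\Lambda$ completes the proof. □

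*Proof of Corollary 1.* Take $s=\lceil S^3\rceil\ge LT$. Since $(j!)^2\le s^{2j}$ for $j\le s$, Assumption 1 holds with $Ss^2$ in place of $S$. Apply Theorem 1. □

*Proof of Corollary 2.* Let $\varrho=4S^2/\sqrt\eta$. Our choice of $K$ ensures that $\Delta|b|^2\le1$ on the ball of radius $\varrho$. Before exit from this ball, $|X_k|^2$ increases in conditional expectation by at most $\Delta(2S+1+S^3)$. Optional stopping bounds the probability of exit by $\alpha=2S^4/\varrho^2=\eta/8$.

Choose a fixed cutoff $\phi$ equal to one on $[0,1]$ and zero on $[2,\infty)$, with $|\phi^{(j)}|\le C^{j+1}(j!)^2$. The drift $\tilde b(x)=b(x)\phi(|x|^2/\varrho^2)$ satisfies Corollary 1 with size parameter $(S/\eta)^C$. Its optimal sampler therefore has mean total variation error at most $\eta/4$.

Use that sampler's initial law and shifts with the original drift. We compare joint laws of trajectory and record in four steps:

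- The original and truncated models differ by at most $\alpha$.
- The truncated model and its sampler differ by at most $\eta/4$.
- The two samplers agree until exit, which has probability at most $\alpha+\eta/4$.
- Restoring the original law of the record costs at most $\alpha$.

The total is $3\alpha+\eta/2<\eta$. □

### B.7 Proofs of the lower bounds

*Proof of Theorem 3.* Put $\omega=e^{T/(6s)}$. Take the state $(x,z)$, started at zero, with

$$\sigma=(1,0)^\top,\qquad b(x,z)=\big(0,\ \sin z+\omega^{-s}\sin\omega x\big),\qquad Y=z_K+\mathcal N(0,1).$$

The derivative bounds hold. All limits below are as $T\to\infty$, uniformly over $1/\omega\le\Delta\le1$.

Let $\theta_k=\omega x_k\bmod2\pi$. Under any mean-shift sampler, the next phase given the past and $y$ is a wrapped Gaussian with variance $\omega^2\Delta\ge\omega$. Its Fourier series shows that it is within $2e^{-\omega/2}$ of uniform in total variation, whatever its mean. The sequence $(\theta_k)_{k\ge1}$ is therefore within $2T\omega e^{-\omega/2}=o(1)$ of independent uniform phases.

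When $X_0=0$, the value $z_K$ is an odd function of these phases. Every sampler thus assigns probability at most $1/2+o(1)$ to the event

$$\mathcal B=\{X_0=0,\ Yz_K>0\}.$$

Under the true model the phases are also within $o(1)$ of independent uniform ones. We show that $|z_K|\ge1$ with probability $1-o(1)$ for such phases. The update of $z$ is nondecreasing and preserves both $[1,\infty)$ and $(-\infty,-1]$. Hence $|z_K|<1$ requires the path to stay in $(-1,1)$.

Fix $\theta_2,\dots,\theta_{K-1}$. Two paths that stay in this interval separate between steps $2$ and $K$ by a factor of at least $(1+\Delta/2)^{K-2}\ge e^{0.4(T-2)}$. Since $z_2=\Delta\omega^{-s}\sin\theta_1$, staying inside restricts $\sin\theta_1$ to an interval of length at most

$$2\omega^{s+1}e^{-0.4(T-2)}=o(1).$$

This has probability $o(1)$.

A standard Gaussian exceeds $-1$ with probability above $0.84$. The true probability of $\mathcal B$ is therefore at least $0.84-o(1)$, and the gap exceeds $1/3$ for large $T$. Pinsker's inequality gives the bound on $\mathbb ER(Y)$. □

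*Proof of Proposition 1.* Start the following system at zero:

$$dx_1=dW_1,\quad dx_2=dW_2,\quad dx_3=x_1\,dW_2+x_2\,dW_1,\quad dz=(z+x_1x_2-x_3)\,dt .$$

Observe $Y=z_K+\mathcal N(0,1)$. In the Euler scheme, $x_1x_2-x_3$ at step $k$ equals $\Delta\sum_{j<k}\varepsilon_{j,1}\varepsilon_{j,2}$. Hence

$$z_K=\sum_{j<K}c_j\,\varepsilon_{j,1}\varepsilon_{j,2},\qquad c_j=\Delta\big((1+\Delta)^{K-1-j}-1\big).$$

Replacing $\varepsilon_k$ by $-\varepsilon_k$ leaves $X_k$ and $Y$ unchanged, so $u_k=0$. By the chain rule, $\mathbb ER(Y)$ equals the mutual information between the inputs and $Y$. Conditioning on the second input coordinates gives

$$\mathbb E R(Y)\ge\tfrac12\,\mathbb E\log\Big(1+\sum_jc_j^2\varepsilon_{j,2}^2\Big).$$

For $K=\lceil Te^{2T}\rceil$, we have $\sum_jc_j^2\to1/2$ and $\max_jc_j\to0$. The random sum therefore converges to $1/2$ in probability. Fatou's lemma completes the proof. □
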